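# A GLOBAL MINIMUM PRINCIPLE FOR NONDEGENERATE SEMILINEAR ELLIPTIC CONTROL PROBLEMS, AND MESH-INDEPENDENT EXACT RELAXATIONS FOR POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global optimality in semilinear elliptic control problems with bounds on the control and finitely many integral constraints, which may involve the gradient of the state. The data are continuous in the space variable and of class $C^2$ in the state and the control. We prove that two properties of a continuous feasible control are equivalent. The first is that it is the only solution of the relaxed problem and satisfies a strong form of the second order sufficient conditions. The second is a pointwise minimum principle, with quadratic growth, for an extended Hamiltonian whose multipliers are polynomials in finitely many Fourier coefficients of the state. No convexity or smallness is assumed. If these properties hold, the control is regular, and the data are polynomial, then Lasserre's hierarchy is exact for all sufficiently fine consistent discretizations, at an order independent of the mesh. The discrete problems are then also solved exactly by semidefinite programs whose number of unknowns is linear in the number of cells. Two examples show that the usual second order conditions do not suffice for mesh-independent exactness.

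**Key words.** global optimality conditions, semilinear elliptic equations, state constraints, sums of squares, mesh independence

**AMS subject classifications.** 49K20, 49M25, 90C22, 90C23

## 1. Introduction

This paper has two aims. One is to show that a nondegenerate global solution of a semilinear elliptic control problem can be recognized as global through an inequality that is tested at each point of the domain separately. The other is to deduce that, for polynomial data, the discretized problems are solved exactly by convex relaxations whose order does not grow when the mesh is refined.

Casas and Mateos [6] showed that, with finitely many state constraints, the sufficient second order condition splits into two parts. One is a pointwise condition on the Hamiltonian. The other is the positivity of the second derivative of the Lagrangian on the critical cone. Bayen, Bonnans, and Silva [5] later characterized quadratic growth at strong local minima by means of the quadratic growth of the Hamiltonian; see [7] for a survey. All these conditions are local. They do not say whether a computed control solves the problem, and even tracking problems can have several minima [22].

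For ordinary differential equations, global optimality is certified by verification functions [25], whose construction relies on the time variable. For elliptic equations, Ahmad Ali, Deckelnick, and Hinze [1], [2] proved that a stationary point of a tracking problem is a global solution if its adjoint state is small enough. Relaxations by occupation measures [14] give lower bounds. These are sharp under convexity [12] but not in general [10], and integral constraints are one known cause of a gap [15].

After discretization, polynomial data lead to a polynomial program, to which Lasserre's hierarchy [17] applies. Nie [21], building on Marshall's work (see [19]), proved that the hierarchy is exact at some finite order under the classical nondegeneracy conditions. This gives no control of the order when the number of unknowns tends to infinity. Discretized differential equations were treated numerically in this way in [20]. For integral functionals, Fantuzzi and Fuentes [9] proved convergence when the order tends to infinity and the mesh size to zero.

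We work under three conditions, called (S1)–(S3) below: uniqueness of the solution of the relaxed problem, quadratic growth of the Hamiltonian in the control, and positivity of the second derivative of the Lagrangian on a subspace containing the critical cone. For a tracking problem with a Tikhonov term and strict complementarity, they just say that the solution is unique and satisfies the sufficient condition of [6]. Our results are the following.

* For a continuous feasible control, (S1)–(S3) are equivalent to a pointwise minimum principle with quadratic growth, which by itself implies global optimality (Theorem 3.5). Thus both the integral condition on the Lagrangian and the comparison with distant controls can be put in Hamiltonian form.
* If in addition the control is regular, the data are polynomial, and the discretization is consistent, then Lasserre's hierarchy is exact on all fine meshes at one fixed order. So is a semidefinite program whose blocks have bounded size and whose number of unknowns is proportional to the number of cells (Theorem 4.5). This is a global counterpart of the mesh independence principle for Newton's method [3].
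* Mesh-independent exactness can fail if (S2) or (S3) is weakened to its counterpart in [6] (section 5).

To our knowledge, neither theorem has been obtained before. The number of Fourier coefficients and the order depend on the problem, and we do not estimate them.

Several ingredients are classical. Compactness is used to confine nonconvexity to finitely many modes, as in Amann's reduction [4]; see [13] for a related idea in global optimization. We subtract a quadratic form that is nonnegative along solutions, as in the S-procedure and the translation method. The proof of Proposition 3.2 carries the contradiction argument of [6, Theorem 4.3] over to Young measures, and Lemma 4.3(2) is a simple case of the representation theorems of [19]. The main new step is that the state may be randomized along with the control without changing the solution, provided its variance is penalized with a large finite weight.

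Section 2 contains the problem and the hypotheses. The minimum principle is proved in section 3 and applied to the discrete problems in section 4. Section 5 gives the counterexamples.

## 2. The control problem

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, rescaled so that $|\Omega|=1$. Integrals without a domain are over $\Omega$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Let
$$A\phi=-\sum_{i,j=1}^N\partial_{x_j}(a_{ij}\partial_{x_i}\phi)+a_0\phi .$$
The state equation is
$$Ay^1=f(x,y^1,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y^1=0\ \text{ on }\partial\Omega. \tag{2.1}$$
The state $y_u$ takes values in $\mathbb R^s$. It is either $y^1$, with $s=1$, or $(y^1,\nabla y^1)$, with $s=N+1$. We consider
$$\text{(P)}\quad\begin{cases}\text{Minimize } J(u)=\int g_0(x,y_u,u)\,dx,\qquad |u(x)|\le1\text{ a.e.},\\ G_j(u):=\int g_j(x,y_u,u)\,dx=0,\quad 1\le j\le m_e,\\ G_j(u)\le0,\quad m_e<j\le m.\end{cases}$$
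Continuous bounds $u_a<u_b$ reduce to this case by an affine substitution. We assume the following throughout.

**(A1)** The matrix $(a_{ij})$ is bounded, measurable, symmetric, and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$, $a_0\not\equiv0$. If $s=N+1$, the $a_{ij}$ are Lipschitz and $\partial\Omega$ is of class $C^{1,1}$.

**(A2)** The functions $f,g_0,\dots,g_m$ and their first and second derivatives in $(y,u)$ are continuous on $\bar\Omega\times\mathbb R^s\times\mathbb R$. The function $f$ depends on $y$ only through $y^1$ and is nonincreasing in $y^1$.

Let $Sw$ be the state obtained when the right-hand side of (2.1) is a given function $w$. Then (2.1) reads $y=Sf(\cdot,y,u)$. By standard elliptic regularity, $S$ is compact from $L^2(\Omega)$ to $L^2(\Omega)^s$. Moreover, $S$ and its adjoint $S^*$ are compact from $L^r$ to the continuous functions on $\bar\Omega$ for large finite $r$. By the monotonicity of $f$, the states of all controls with values in $[-1,1]$, including relaxed controls, are uniformly bounded. We fix a strict upper bound $M$ for their maximum norms and set $D=\{|y|\le M\}\times[-1,1]$.

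Let $\mathcal Y$ be the convex, weak-$*$ compact set of Young measures $\nu=(\nu_x)_{x\in\Omega}$ on $D$. For a function $\phi(x,y,u)$ we write
$$\mathsf E\phi(x)=\int_D\phi(x,y,u)\,d\nu_x,\qquad \operatorname{Var}\phi=\int\mathsf E|\phi-\mathsf E\phi|^2\,dx .$$
We call $\nu$ *feasible in the mean* if
$$\mathsf Ey=S\,\mathsf Ef,\qquad \int\mathsf Eg_j=0\ \ (1\le j\le m_e),\qquad \int\mathsf Eg_j\le0\ \ (j>m_e).$$
The relaxed problem (RP) consists in minimizing $\int\mathsf Eg_0$ over such $\nu$ with $\operatorname{Var}y=0$. This is the usual relaxation [26], in which only the control is randomized.

The Hamiltonian is
$$H(x,y,u,\varphi,\lambda)=g_0(x,y,u)+\sum_{j=1}^m\lambda_jg_j(x,y,u)+\varphi f(x,y,u).$$
Let $\bar u\in C(\bar\Omega)$ be feasible, with state $\bar y$, cost $\bar J$, and Young measure $\bar\nu_x=\delta_{(\bar y(x),\bar u(x))}$. A bar over a function denotes evaluation along this solution. We call $\bar u$ an *extremal* if there are $\bar\lambda\in\mathbb R^m$ and $\bar\psi\in C(\bar\Omega)^s$ such that, with $\bar\varphi=S^*\bar\psi$ and $d=\bar H_u$,
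$$\bar\psi=\bar H_y,\qquad \bar\lambda_j\ge0,\ \ \bar\lambda_jG_j(\bar u)=0\ \ (j>m_e),\qquad d(x)(u-\bar u(x))\ge0\ \ \forall u\in[-1,1]. \tag{2.2}$$
The first relation is the adjoint equation. We put
$$I_0=\{j:G_j(\bar u)=0\},\qquad I_+=\{j:j\le m_e\text{ or }\bar\lambda_j>0\}.$$

Write $\bar f'(z,v)=\bar f_y\cdot z+\bar f_uv$, and likewise for $g_j$. By monotonicity and the Fredholm alternative, $z\mapsto z-S(\bar f_y\cdot z)$ is an isomorphism of $L^2(\Omega)^s$ and of $L^\infty(\Omega)^s$. Hence $z=S\bar f'(z,v)$ has a unique solution $z_v$, and $v\mapsto z_v$ is compact in $L^2$. The derivatives of the constraints and the second derivative of the Lagrangian $J+\sum\bar\lambda_jG_j$ are
$$G_j'(\bar u)v=\int\bar g_j'(z_v,v),\qquad \mathcal L''v^2=\int\big(\bar H_{yy}z_v^2+2\bar H_{yu}z_vv+\bar H_{uu}v^2\big).$$
We define
$$E_1=\{v\in L^2(\Omega):G_j'(\bar u)v=0\ \ \forall j\in I_+\},\qquad E_0=\{v\in E_1:d\,v=0\text{ a.e.}\}.$$
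Our conditions on an extremal are these.

**(S1)** $\bar\nu$ is the only solution of (RP).

**(S2)** There is $\omega>0$ such that $H(x,\bar y(x),u,\bar\varphi(x),\bar\lambda)\ge\bar H(x)+\omega|u-\bar u(x)|^2$ for all $x\in\bar\Omega$ and $|u|\le1$.

**(S3)** $\mathcal L''v^2>0$ for all $v\in E_0\setminus\{0\}$.

*Remark 2.1.* By compactness, (S2) amounts to two requirements. The first is that $\bar u(x)$ be the only minimizer in Pontryagin's principle at every $x\in\bar\Omega$. The second is that $\bar H_{uu}$ have a positive lower bound on $\{|d|\le\tau\}$ for some $\tau>0$, which is the first condition in [6, (4.11)]. The continuity of $\bar u$ is no extra restriction, since it follows from the validity of (S2) almost everywhere.

Under strict complementarity, that is, if $I_+=I_0$ and $d\ne0$ a.e. on $\{|\bar u|=1\}$, the space $E_0$ is the critical cone. Then (S3) is the second condition in [6, (4.11)].

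EXAMPLE 2.2. *Tracking problems.* Let $f=u-\phi(y^1)$ with $\phi$ nondecreasing, let $g_0=(y^1-y_d(x))^2+\vartheta u^2$ with $\vartheta>0$ and $y_d$ continuous, and let $g_1,\dots,g_m$ be independent of $u$. Every extremal satisfies (S2). Replacing a relaxed control by its mean keeps the state and lowers the cost by $\vartheta\operatorname{Var}u$. So (S1) means that $\bar u$ is the only global solution of (P). There may be any number of other local solutions.

LEMMA 2.3. *Let $\bar u$ be an extremal satisfying (S2) and (S3). There are $K,\beta>0$ such that, with*
$$\Lambda=\bar H_{uu}+K|d|,\qquad b_x(z,v)=\bar H_{yy}z^2+2\bar H_{yu}zv+\Lambda v^2,$$
*we have $\Lambda\ge\beta$ in $\bar\Omega$ and $\int b_x(z_v,v)\ge\beta\|v\|^2$ for all $v\in E_1$.*

*Proof.* By (S2), $\bar H_{uu}\ge2\omega$ on $\{d=0\}$. By compactness, $\bar H_{uu}+K_0|d|\ge\omega$ in $\bar\Omega$ for some $K_0$.

If the lemma is false, there are unit vectors $v_k\in E_1$ with $\mathcal L''v_k^2+k\int|d|v_k^2\le1/k$. A subsequence converges weakly to some $v$, and $v\in E_0$ because $\int|d|v_k^2\to0$. Since $z_{v_k}\to z_v$ strongly,
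$$0\ge\limsup_{k\to\infty}\Big(\mathcal L''v_k^2+K_0\int|d|v_k^2\Big)\ge\mathcal L''v^2+\omega(1-\|v\|^2).$$
The right-hand side is positive by (S3), a contradiction. □

We shall often use the function
$$\Delta(x,y,u)=H(x,y,u,\bar\varphi(x),\bar\lambda)-\bar H(x)-\bar\psi(x)\cdot(y-\bar y(x)).$$
Let $(y,u)\in D$, $z=y-\bar y(x)$, and $v=u-\bar u(x)$. Condition (S2) gives $\Delta\ge\omega v^2-C|z|(|z|+|v|)$, and hence
$$\Delta\ge\tfrac\omega2v^2-C|z|^2. \tag{2.3}$$
Also $d\,v=|d||v|\ge\frac K2|d|v^2$ for small $v$. Taylor's formula therefore yields, uniformly in $x$,
$$\Delta\ge\tfrac12b_x(z,v)-o(|z|^2+v^2)\quad\text{as }(z,v)\to0. \tag{2.4}$$

## 3. Global optimality conditions involving an extended Hamiltonian

Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2(\Omega)^s$ made of functions continuous on $\bar\Omega$. Given $n$, let $e(x)$ be the matrix with rows $e_1(x),\dots,e_n(x)$, and let $\Xi y=\int ey\in\mathbb R^n$. We call $(\varepsilon,n)$ *admissible* if the norm of $(I-\Xi^*\Xi)S$ in $L^2$ is less than $\varepsilon$. Since $S$ is compact, this holds for any $\varepsilon>0$ once $n$ is large. We set
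$$\kappa(t,y,\xi)=\varepsilon t^2-\varepsilon^{-1}\big(|y|^2-|\xi|^2\big),\qquad q(w)=\int\kappa(w,Sw,\Xi Sw).$$
Admissibility means that the form $q(w)=\varepsilon\|w\|^2-\varepsilon^{-1}\|(I-\Xi^*\Xi)Sw\|^2$ is coercive on $L^2(\Omega)$.

A *multiplier* is a tuple
$$p=(\lambda,\eta,\psi,w,c)\in\mathbb R^m\times\mathbb R^n\times C(\bar\Omega)^s\times C(\bar\Omega)\times C(\bar\Omega)$$
with $\int c=0$ and $\lambda_j\ge0$ for $j>m_e$. A *polynomial multiplier* is a polynomial map $\xi\mapsto p(\xi)$ on $\mathbb R^n$ whose values are multipliers and whose components $\lambda_j$, $j>m_e$, are sums of squares of polynomials.

Let $B=\{\xi\in\mathbb R^n:|\xi|\le2M\}$ and $\mathcal X=B\times D$. For $X=(\xi,y,u)$ we define the *extended Hamiltonian*
$$\begin{aligned}\mathcal H(x,X,p)={}&H(x,y,u,S^*\psi,\lambda)-\psi\cdot y+\eta\cdot(ey-\xi)\\&-\kappa\big(f(x,y,u)-w,\ y-Sw,\ \xi-\Xi Sw\big)-c,\end{aligned}\tag{3.1}$$
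where $\psi,S^*\psi,e,w,Sw,c$ are evaluated at $x$. The substitution
$$c=\hat c+q(w)-\kappa(w,Sw,\Xi Sw) \tag{3.2}$$
preserves both the zero mean and polynomial dependence on $\xi$. In the coordinates $(\lambda,\eta,\psi,w,\hat c)$, the function $\mathcal H$ is an affine function minus $q(w)$, so it is concave.

For $\nu\in\mathcal Y$ put
$$J_\varepsilon(\nu)=\int\mathsf Eg_0+\varepsilon^{-1}\operatorname{Var}y-\varepsilon\operatorname{Var}f .$$
Suppose that $\mathsf Ey=S\mathsf Ef$ and $\xi=\Xi\mathsf Ey$. Then the terms of (3.1) containing $\psi$, $\eta$, and $c$ integrate to zero. Splitting each square in $\kappa$ into mean and variance, we obtain
$$\int\mathsf E\mathcal H(x,\xi,y,u,p)\,dx=J_\varepsilon(\nu)+\sum_{j=1}^m\lambda_j\int\mathsf Eg_j-q(\mathsf Ef-w). \tag{3.3}$$
In particular, $J(u)\ge\int\mathcal H(x,\Xi y_u,y_u,u,p)\,dx$ for every feasible $u$ and every multiplier $p$. Hence any lower bound for $\mathcal H(x,X,p(\xi))$ on $\bar\Omega\times\mathcal X$ is a lower bound for (P), and likewise for (RP). We shall show that the exact value is obtained in this way.

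LEMMA 3.1. *Let $\varepsilon_k\to0$, and let $\nu^k$ be feasible in the mean with $J_{\varepsilon_k}(\nu^k)\le\gamma$. Then a subsequence converges weak-$*$ to a feasible point of (RP) with cost at most $\gamma$.*

*Proof.* Write $\mathsf E^k$ and $\operatorname{Var}^k$ for the mean and the variance under $\nu^k$. Since $g_0$ and $f$ are bounded on $\bar\Omega\times D$, we have $\operatorname{Var}^ky\le C\varepsilon_k$ and $\int\mathsf E^kg_0\le\gamma+C\varepsilon_k$. Along a subsequence, $\nu^k$ converges to some $\nu$, and $\mathsf E^ky=S\mathsf E^kf$ converges uniformly to a continuous function $y^*$. Thus $\int\mathsf E^k|y-y^*|^2\to0$, which gives $\operatorname{Var}y=0$ for $\nu$. The remaining constraints and the cost are linear and weak-$*$ continuous. □

PROPOSITION 3.2. *Let $\bar u$ be an extremal satisfying (S1)–(S3). For all small $\varepsilon>0$, we have $J_\varepsilon(\nu)>\bar J$ for every $\nu\ne\bar\nu$ that is feasible in the mean.*

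*Proof.* Suppose that $\varepsilon_k\to0$ and that $\nu^k\ne\bar\nu$ are feasible in the mean with $J_{\varepsilon_k}(\nu^k)\le\bar J$. We pass to subsequences as needed and proceed in three steps.

(i) *Normalization.* Lemma 3.1 and (S1) give
$$0<t_k^2:=\int\mathsf E^k\big(|y-\bar y|^2+|u-\bar u|^2\big)\to0 .$$
The functions $z_k=(y-\bar y(x))/t_k$ and $v_k=(u-\bar u(x))/t_k$ of $(x,y,u)$ satisfy
$$\int\mathsf E^k(|z_k|^2+v_k^2)=1. \tag{3.4}$$
We have $\langle\bar\varphi,\mathsf E^kf-\bar f\rangle=\langle\bar\psi,\mathsf E^ky-\bar y\rangle$ and $\operatorname{Var}^kf\le\int\mathsf E^k|f-\bar f|^2\le Ct_k^2$. Therefore $J_{\varepsilon_k}(\nu^k)\le\bar J$ implies
$$t_k^{-2}\int\mathsf E^k\Delta+\sum_{j=1}^m\Big(-t_k^{-2}\bar\lambda_j\int\mathsf E^kg_j\Big)+\varepsilon_k^{-1}\operatorname{Var}^kz_k\le C\varepsilon_k. \tag{3.5}$$
The first term is bounded below by (2.3), and all the others are nonnegative. Hence $\operatorname{Var}^kz_k\to0$, and $\int\mathsf E^kg_j=O(t_k^2)$ for $j\in I_+$.

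(ii) *The limit direction.* Let $\mathsf E^kv_k\rightharpoonup v$ in $L^2$. The functions $\mathsf E^k(f-\bar f)/t_k$ are bounded in $L^2$, so their images $\mathsf E^kz_k$ under $S$ converge strongly to some $z$. By step (i),
$$\int\mathsf E^k|z_k-z|^2\to0. \tag{3.6}$$
By Taylor's formula, $\mathsf E^k(f-\bar f)/t_k$ differs from $\bar f'(\mathsf E^kz_k,\mathsf E^kv_k)$ by $O(t_k)$ in $L^1$. Thus $z=z_v$. In the same way, $G_j'(\bar u)v=\lim t_k^{-1}\int\mathsf E^kg_j=0$ for $j\in I_+$. So $v\in E_1$.

(iii) *The contradiction.* Let $\chi_k$ be the characteristic function of the set where $|y-\bar y|^2+|u-\bar u|^2\le t_k$. Chebyshev's inequality gives $\int\mathsf E^k(1-\chi_k)\le t_k$. Together with (3.4) and (3.6), this implies
$$\int\mathsf E^k(1-\chi_k)|z_k|^2\to0,\qquad \int\mathsf E^k|\chi_kz_k-z|^2\to0,\qquad \mathsf E^k(\chi_kv_k)\rightharpoonup v\ \text{ in }L^2 .$$
Consequently,
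$$\int\mathsf E^kb_x(\chi_kz_k,\chi_kv_k)=\int b_x(z_v,v)+\int\Lambda\,\mathsf E^k(\chi_kv_k-v)^2+o(1).$$
In (3.5) we use (2.4) where $\chi_k=1$ and (2.3) elsewhere. Lemma 2.3 then gives
$$\beta\|v\|^2+\beta\int\mathsf E^k(\chi_kv_k-v)^2+\omega\int\mathsf E^k(1-\chi_k)v_k^2\le o(1).$$
Hence $v=0$, $z=0$, and $\int\mathsf E^kv_k^2\to0$. In view of (3.6), this contradicts (3.4). □

Once the first $n$ Fourier coefficients of the state are fixed, the penalized problem has no duality gap.

LEMMA 3.3. *Let $(\varepsilon,n)$ be admissible, $\xi\in\mathbb R^n$, and $\gamma\in\mathbb R$. Suppose that $J_\varepsilon(\nu)>\gamma$ whenever $\nu$ is feasible in the mean and $\Xi\mathsf Ey=\xi$. Then there is a multiplier $p$ such that $\mathcal H(x,\xi,y,u,p)>\gamma$ for all $x\in\bar\Omega$ and $(y,u)\in D$.*

*Proof.* The function $\Phi(\nu,p)=\int\mathsf E\mathcal H(x,\xi,y,u,p)\,dx$ is affine and weak-$*$ continuous in $\nu$. It is continuous in $p$, and concave in $p$ because its quadratic part is $-q(w)$. The variables $\lambda,\psi,\eta$ enter it only through
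$$\sum_j\lambda_j\int\mathsf Eg_j+\langle\psi,S\mathsf Ef-\mathsf Ey\rangle+\eta\cdot(\Xi\mathsf Ey-\xi).$$
Thus $\sup_p\Phi(\nu,p)=+\infty$ unless $\nu$ is feasible in the mean and $\Xi\mathsf Ey=\xi$. In that case the supremum is $J_\varepsilon(\nu)$, by (3.3) and the density of $C(\bar\Omega)$ in $L^2(\Omega)$.

The supremum is lower semicontinuous on the compact set $\mathcal Y$, so its minimum exceeds $\gamma$. The minimax theorem [24], which requires compactness of only one of the two convex sets, gives $p$ with $\min_\nu\Phi(\nu,p)>\gamma$. By measurable selection this minimum is $\int\mu$, where $\mu(x)=\min_{(y,u)\in D}\mathcal H(x,\xi,y,u,p)$ is continuous. It remains to add $\mu-\int\mu$ to $c$. □

Put $\bar\xi=\Xi\bar y$ and $\bar X(x)=(\bar\xi,\bar y(x),\bar u(x))$. Near $\bar\xi$ we need a finer construction. With $\zeta=\xi-\bar\xi$, rearranging (3.1) gives
$$\begin{aligned}\mathcal H-\bar J={}&\Delta-\kappa(f-w,y-Sw,\xi-\Xi Sw)+\sum_j(\lambda_j-\bar\lambda_j)(g_j-\bar g_j)\\&+[S^*(\psi-\bar\psi)](f-\bar f)-(\psi-\bar\psi)\cdot(y-\bar y)+\eta\cdot\big(e(y-\bar y)-\zeta\big)+\rho,\end{aligned}\tag{3.7}$$
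where
$$\rho=H(x,\bar y,\bar u,S^*\psi,\lambda)-\psi\cdot\bar y+\eta\cdot(e\bar y-\bar\xi)-c-\bar J,\qquad \int\rho=\sum_j\lambda_jG_j(\bar u). \tag{3.8}$$
The term $\rho$ depends only on $x$ and $p$. By the choice of $c$, it can be made equal to any continuous function with this mean. We denote by $\bar p=(\bar\lambda,0,\bar\psi,\bar f,\bar c)$ the multiplier for which $\rho=0$.

LEMMA 3.4. *Let $\bar u$ be an extremal satisfying (S2) and (S3). For every admissible $(\varepsilon,n)$ with $\varepsilon$ small enough, there are $r,\alpha>0$ and a polynomial map $p_0$ with the following properties. First, $p_0(\bar\xi)=\bar p$. Second, for $|\xi-\bar\xi|\le r$, the value $p_0(\xi)$ is a multiplier with $\lambda_j=0$ for $j\notin I_+$ and $\lambda_j>0$ for $j\in I_+$, $j>m_e$. Finally,*
$$\mathcal H(x,X,p_0(\xi))\ge\bar J+\alpha|X-\bar X(x)|^2\quad\text{for }x\in\bar\Omega,\ |\xi-\bar\xi|\le r,\ (y,u)\in D .$$

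*Proof.* (i) *Reduction to a quadratic form in $\zeta$.* We take
$$(\lambda,\eta,\psi,w)=(\bar\lambda+\lambda',\ \eta',\ \bar\psi+\psi',\ \bar f+w'),$$
where $\lambda',\eta',\psi',w'$ are linear in $\zeta$ and $\lambda_j'=0$ for $j\notin I_+$. Then $\int\rho=0$, and the sign conditions hold for small $\zeta$. By (3.7) and (2.4), with $z=y-\bar y$ and $v=u-\bar u$,
$$\mathcal H-\bar J\ge T_x(\zeta,z,v)+\rho-o(|X-\bar X(x)|^2) \tag{3.9}$$
uniformly in $x$, where
$$\begin{aligned}T_x(\zeta,z,v)&=\tfrac12b_x(z,v)+\ell_x(z,v)-\eta'\cdot\zeta-\kappa\big(\bar f'(z,v)-w',\ z-Sw',\ \zeta-\Xi Sw'\big),\\ \ell_x(z,v)&=\sum_j\lambda_j'\,\bar g_j'(z,v)+(S^*\psi')\bar f'(z,v)-\psi'\cdot z+\eta'\cdot ez .\end{aligned}$$
Since $\Lambda\ge\beta$, the form
$$T_x(0,z,v)=\tfrac12b_x(z,v)+\varepsilon^{-1}|z|^2-\varepsilon\bar f'(z,v)^2$$
is uniformly positive definite when $\varepsilon$ is small, independently of $n$. Thus $\mu_x(\zeta)=\min_{z,v}T_x(\zeta,z,v)$ is a quadratic form in $\zeta$, with coefficients continuous in $x$.

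Suppose that $\bar\mu=\int\mu_x\,dx$ is positive definite, and choose $c$ so that $\rho=\bar\mu(\zeta)-\mu_x(\zeta)$. Then $T_x+\rho=(T_x-\mu_x)+\bar\mu$ is positive definite in $(\zeta,z,v)$, uniformly in $x\in\bar\Omega$. By (3.9), the desired inequality holds for $|X-\bar X(x)|\le r_1$, with some $r_1>0$.

(ii) *The form $\bar\mu$ can be made positive definite.* The coefficients of $\bar\mu$ depend continuously on those of $\psi'$ and $w'$ in the $L^2$ norm. By density, it suffices to find $\psi'$ and $w'$ with coefficients in $L^2$.

By Lemma 2.3, the problem
$$\text{minimize }\ \tfrac12\int b_x(z,v)+\varepsilon^{-1}|\Xi z-\zeta|^2\quad\text{subject to}\quad S\bar f'(z,v)-z=0,\ \ \int\bar g_j'(z,v)=0\ \ (j\in I_+)$$
has a unique solution $(z^\zeta,v^\zeta)$ in $L^2$, and this solution is linear in $\zeta$. The range of the constraint operator has finite codimension, so it is closed. Hence Lagrange multipliers $\psi'$ and $\lambda'$ exist, and they can be chosen linear in $\zeta$. We set
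$$\eta'=2\varepsilon^{-1}(\Xi z^\zeta-\zeta),\qquad w'=\bar f'(z^\zeta,v^\zeta),\qquad\text{so that }Sw'=z^\zeta .$$
The multiplier rule says that $(z^\zeta(x),v^\zeta(x))$ is a stationary point of $\frac12b_x+\ell_x$ for a.e. $x$. The first two arguments of $\kappa$ vanish there, so this point is the minimizer of $T_x(\zeta,\cdot,\cdot)$. Since $\int\ell_x(z^\zeta,v^\zeta)=\eta'\cdot\Xi z^\zeta$, we get
$$\bar\mu(\zeta)=\tfrac12\int b_x(z^\zeta,v^\zeta)+\varepsilon^{-1}|\Xi z^\zeta-\zeta|^2\ge\tfrac\beta2\|v^\zeta\|^2+\varepsilon^{-1}|\Xi z^\zeta-\zeta|^2 .$$
This is positive for $\zeta\ne0$, because $v^\zeta=0$ implies $z^\zeta=0$.

(iii) *Distant values of $(y,u)$.* For $\zeta=0$ and $\varepsilon$ small, again independently of $n$, (3.7) and (2.3) give on all of $D$
$$\mathcal H-\bar J=\Delta+\varepsilon^{-1}|z|^2-\varepsilon|f-\bar f|^2\ge\tfrac\omega4(|z|^2+v^2).$$
By uniform continuity, if $r$ is small, then $\mathcal H-\bar J$ has a positive lower bound on the set where $|\zeta|\le r$ and $|X-\bar X(x)|\ge r_1$. Decreasing $\alpha$ completes the proof. □

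One more elementary fact is needed. Let $R\in C^2(\mathcal X)$, and let $Y\in\mathcal X$ have its $\xi$- and $y$-components in the interior of their balls. We call $(R,Y)$ an *$\alpha$-pair* if $R(Y)=0$ and $R(X)\ge\alpha|X-Y|^2$ on $\mathcal X$. In that case $\nabla R(Y)=(0,0,R_u(Y))$. For any vector $W$, one of $\pm W$ points from $Y$ into $\mathcal X$, and therefore
$$R''(Y)W^2\ge2\alpha|W|^2\quad\text{whenever }\nabla R(Y)\cdot W=0. \tag{3.10}$$

We can now prove the global minimum principle. It requires no constraint qualification.

THEOREM 3.5. *Assume (A1) and (A2), and let $\bar u\in C(\bar\Omega)$ be feasible for (P). The following statements are equivalent.*

(1) *$\bar u$ is an extremal and satisfies (S1)–(S3) for some choice of $(\bar\lambda,\bar\psi)$.*

(2) *There are an admissible pair $(\varepsilon,n)$, a polynomial multiplier $p$, and $\alpha>0$ such that*
$$\mathcal H(x,X,p(\xi))\ge J(\bar u)+\alpha|X-\bar X(x)|^2\qquad\forall x\in\bar\Omega,\ \ \forall X=(\xi,y,u)\in\mathcal X. \tag{3.11}$$

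*In this case, (3.11) is an equality at $X=\bar X(x)$, and $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|^2$ for every feasible $u$. Moreover, there is $\varepsilon_0>0$ such that (2) holds, with $p(\bar\xi)=\bar p$, for every admissible pair with $\varepsilon\le\varepsilon_0$.*

*Proof.* (1) ⟹ (2). Take $\varepsilon_0$ so small that Proposition 3.2 and Lemma 3.4 apply, and let $p_0$ and $r$ be given by the latter. For each $\xi\ne\bar\xi$, Proposition 3.2 and Lemma 3.3 provide a multiplier for which $\mathcal H-\bar J$ has a positive lower bound on $\bar\Omega\times D$. The same multiplier works in a neighborhood of $\xi$.

Hence $B$ is covered by $O_0=\{|\xi-\bar\xi|<r\}$ and finitely many open sets $O_l\not\ni\bar\xi$, $l\ge1$, with associated constant multipliers $p_l$. After decreasing $\alpha$, each $p_l$, $l\ge0$, satisfies (3.11) for $\xi\in O_l\cap B$.

Choose $\chi_l\in C_c^\infty(O_l)$ with $\sum_l\chi_l^2=1$ on $B$. Form $\tilde p=\sum_l\chi_l^2p_l$ in the coordinates (3.2). By concavity, $\tilde p$ satisfies (3.11). It is smooth, takes values in a finite-dimensional space, and equals $\bar p$ at $\bar\xi$. For $j>m_e$, its component $\lambda_j$ is the sum of the squares of the smooth functions $\chi_l\sqrt{\lambda_{l,j}}$.

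Given a smooth scalar function and $\delta>0$, there is a polynomial that differs from it by at most $\delta|\xi-\bar\xi|^2$ on $B$: approximate in $C^2(B)$ and correct the affine part at $\bar\xi$. We apply this to the functions $\chi_l\sqrt{\lambda_{l,j}}$ and to the remaining scalar coordinates of $\tilde p$. The result is a polynomial multiplier $p$, and $\mathcal H$ changes by at most $C\delta|\xi-\bar\xi|^2$. For small $\delta$ we obtain (3.11) with $\alpha/2$.

(2) ⟹ (1). Put $R(x,X)=\mathcal H(x,X,p(\xi))-\bar J$. If $\nu$ is feasible for (RP), then (3.3) and (3.11) give
$$\int\mathsf Eg_0\ge\bar J+\alpha\int\mathsf E\big(|y-\bar y|^2+|u-\bar u|^2\big).$$
This proves (S1) and the growth of $J$. For $\nu=\bar\nu$, (3.3) gives
$$0\le\int R(x,\bar X(x))\,dx=\sum_j\lambda_j(\bar\xi)G_j(\bar u)-q(\bar f-w(\bar\xi)).$$
Every term on the right is nonpositive. Hence $R(x,\bar X(x))\equiv0$, $w(\bar\xi)=\bar f$, and $\bar\lambda:=\lambda(\bar\xi)$ satisfies the complementarity condition. Next,
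$$0\le\int R(x,\xi,\bar y,\bar u)\,dx\le-\eta(\xi)\cdot(\xi-\bar\xi)+O(|\xi-\bar\xi|^2),$$
so $\eta(\bar\xi)=0$. With $\bar\psi:=\psi(\bar\xi)$, the algebraic identity (3.7) becomes
$$R(x,\bar\xi,y,u)=\Delta+\varepsilon^{-1}|y-\bar y|^2-\varepsilon|f-\bar f|^2 .$$
Stationarity in $y$ gives $\bar\psi=\bar H_y$. Taking $y=\bar y(x)$ gives (S2), and with it the rest of (2.2).

It remains to prove (S3). Let $v\in E_0$ and $W(x)=(\Xi z_v,z_v(x),v(x))$, and denote by $\lambda',\lambda'',w'$ the derivatives of $\lambda$ and $w$ at $\bar\xi$ in the direction $\Xi z_v$. Since $d\,v=0$, we can apply (3.10) to $W(x)$ for a.e. $x$. We integrate and use (3.7) and (3.8). The terms containing $\psi$ and $\eta$ drop out, and we get
$$2\alpha\|v\|^2\le\mathcal L''v^2-2q\big(\bar f'(z_v,v)-w'\big)+2\sum_j\lambda_j'\,G_j'(\bar u)v+\sum_j\lambda_j''\,G_j(\bar u).$$
For $j\in I_+$, both $G_j'(\bar u)v$ and $G_j(\bar u)$ vanish. For $j\notin I_+$, the polynomial $\lambda_j\ge0$ vanishes at $\bar\xi$, so $\lambda_j'=0$ and $\lambda_j''G_j(\bar u)\le0$. Thus $\mathcal L''v^2\ge2\alpha\|v\|^2$. □

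*Remark 3.6.* An approximate principle holds without (S1)–(S3). Let $\gamma<\inf\text{(RP)}$. By Lemma 3.1, for small $\varepsilon$ we have $J_\varepsilon>\gamma$ at all measures that are feasible in the mean. Lemma 3.3 and the patching argument above then give a polynomial multiplier with $\mathcal H>\gamma$ on $\bar\Omega\times\mathcal X$. So the supremum of these pointwise lower bounds is always $\inf\text{(RP)}$. The second order conditions ensure that it is attained.

## 4. Discretization and exact semidefinite relaxations

For each $h>0$, let $\Omega$ be partitioned into $N_h$ cells $\Omega_i$ of positive measure and diameter at most $h$, and choose $x_i\in\bar\Omega_i$. Let $V_h$ be the space of cellwise constant functions and $\Pi_h$ the $L^2$ projection onto it. The value of $y\in V_h^s$ on $\Omega_i$ is $y_i$. For any function $\phi$ of $x$ and possibly other variables, $\phi^h$ is obtained by replacing $x\in\Omega_i$ with $x_i$. The equation is discretized by a linear map $S_h:V_h\to V_h^s$, extended to $L^2$ by $S_h=S_h\Pi_h$. Consistency means the following.

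**(A3)** $\|S_h-S\|_{\mathcal L(L^\infty)}+\|S_h^*-S^*\|_{\mathcal L(L^\infty)}\to0$ as $h\to0$.

By duality and interpolation, this implies that $S_h\to S$ in $\mathcal L(L^2)$ as well.

EXAMPLE 4.1. The choice $S_h=\Pi_hS\Pi_h$ always satisfies (A3). Indeed, $S$ and $S^*$ are compact from $L^r$ to $C(\bar\Omega)$, we have $w_h-\Pi_hw_h\rightharpoonup0$ in $L^r$ whenever $w_h$ is bounded in $L^\infty$, and $\Pi_h\to I$ uniformly on compact subsets of $C(\bar\Omega)$.

Now let $s=1$ and $N\le3$, let $\Omega$ be a convex polytope, and let the $a_{ij}$ be Lipschitz. Let $\tilde S_h$ be the solution operator for continuous piecewise linear finite elements on quasi-uniform triangulations. The classical estimate $\|\tilde S_h-S\|_{\mathcal L(L^2,L^\infty)}\le Ch^{2-N/2}$ (see [8]) shows that the self-adjoint operators $S_h=\Pi_h\tilde S_h\Pi_h$ also satisfy (A3).

The discrete problem, in the unknowns $(y,u)\in V_h^s\times V_h$, is
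$$(\mathrm P_h)\quad\begin{cases}\text{Minimize } J_h(y,u)=\int g_0^h(x,y,u)\,dx,\\ y=S_hf^h(\cdot,y,u),\qquad M^2-|y_i|^2\ge0,\quad 1-u_i^2\ge0\quad(1\le i\le N_h),\\ G_{j,h}(y,u):=\int g_j^h(x,y,u)\,dx=0\ \ (j\le m_e),\qquad G_{j,h}(y,u)\le0\ \ (j>m_e).\end{cases}$$
Following [6, (3.1)], we call the continuous control $\bar u$ *regular* if
$$\exists\,v_j\in C(\bar\Omega)\text{ with }\operatorname{supp}v_j\subset\{|\bar u|<1\}\text{ and }G_i'(\bar u)v_j=\delta_{ij},\qquad i,j\in I_0. \tag{4.1}$$

LEMMA 4.2. *Assume (A1)–(A3), and let $\bar u$ be a regular extremal satisfying (S1)–(S3). For small $h$ there are feasible points $(\bar y_h,\bar u_h)$ of $(\mathrm P_h)$ and $(\bar\lambda_h,\bar\psi_h)\in\mathbb R^m\times V_h^s$ that satisfy (2.2) for the data $S_h,f^h,g_j^h$ and converge uniformly to $(\bar y,\bar u,\bar\lambda,\bar\psi)$.*

*Proof.* (i) *Feasible points.* For $t\in\mathbb R^{I_0}$ let $u_t=\bar u+\sum t_jv_j$. On $L^\infty(\Omega)^s\times\mathbb R^{I_0}$ consider
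$$\mathcal F_h(y,t)=\Big(y-S_hf^h(\cdot,y,u_t^h),\ \big(\textstyle\int g_j^h(x,y,u_t^h)\,dx\big)_{j\in I_0}\Big).$$
These maps converge in $C^1$ on bounded sets to the analogous map $\mathcal F$ of the continuous problem. We have $\mathcal F(\bar y,0)=0$, and $\mathcal F'(\bar y,0)$ is an isomorphism by (4.1). The contraction principle gives zeros of $\mathcal F_h$ that tend to $(\bar y,0)$. For small $h$ they define feasible points of $(\mathrm P_h)$, which converge uniformly to $(\bar y,\bar u)$.

(ii) *A localized problem.* Since $\Lambda\ge\beta$, there is $r>0$ such that
$$H_u(x,\bar y,u,\bar\varphi,\bar\lambda)(u-\bar u(x))\ge\tfrac\beta2|u-\bar u(x)|^2\quad\text{if }|u|\le1,\ |u-\bar u(x)|\le r. \tag{4.2}$$
Let $(\bar y_h,\bar u_h)$ solve $(\mathrm P_h)$ under the additional constraints $|u_i-\bar u(x_i)|\le r$. By (A3), the states $\bar y_h$ have uniformly convergent subsequences as $h\to0$. Any limit of the Young measures of $(\bar y_h,\bar u_h)$ is therefore feasible for (RP), and by step (i) its cost is at most $\bar J$. From (S1) we conclude that $\bar y_h\to\bar y$ uniformly and $\bar u_h\to\bar u$ in $L^2$. In particular, the bounds on $y$ are eventually inactive.

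(iii) *Multipliers.* The Fritz John theorem gives a nonzero triple $(\lambda_{0,h},\lambda_h,\psi_h)$, where $\lambda_{0,h}\ge0$ is the weight of the cost. With $\varphi_h=S_h^*\psi_h$, stationarity in $y$ reads
$$\psi_h=\lambda_{0,h}\,\partial_yg^h_0+\sum_j\lambda_{j,h}\,\partial_yg^h_j+\varphi_h\,\partial_yf^h .$$
So we may normalize by $\lambda_{0,h}+|\lambda_h|+\|\varphi_h\|_\infty=1$, and then $\psi_h$ is bounded in $L^\infty$. Along a subsequence, $(\lambda_{0,h},\lambda_h,\varphi_h)$ converges uniformly to a nonzero limit $(\lambda_0,\lambda,\varphi)$.

This limit satisfies the adjoint equation with weight $\lambda_0$, and $\lambda_j=0$ for $j\notin I_0$. The $u$-derivative of its Hamiltonian vanishes a.e. on $\{|\bar u|<1\}$, because we may assume that $\bar u_h\to\bar u$ a.e. Testing with $v_j$ gives $\lambda_j=-\lambda_0J'(\bar u)v_j=\lambda_0\bar\lambda_j$ for $j\in I_0$. Uniqueness for the adjoint equation then gives $\varphi=\lambda_0\bar\varphi$. Hence $\lambda_0>0$.

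This applies to every subsequence. For small $h$ we can therefore divide by $\lambda_{0,h}$, and we obtain $(\bar\lambda_h,\bar\psi_h)$ with $\bar\lambda_h\to\bar\lambda$ and $S_h^*\bar\psi_h\to\bar\varphi$ uniformly.

(iv) *Uniform convergence.* We test the variational inequality on the cell $\Omega_i$ with $\bar u(x_i)$ and use (4.2). This gives
$$\tfrac\beta2|\bar u_{h,i}-\bar u(x_i)|^2\le o(1)\,|\bar u_{h,i}-\bar u(x_i)|$$
uniformly in $i$. So $\bar u_h\to\bar u$ uniformly, and the additional constraints are eventually inactive. The equation for $\bar\psi_h$ shows that it converges uniformly too. □

Let $\mathcal M_k$ be the convex cone of polynomials in $X=(\xi,y,u)$ of the form
$$\sigma_0+\sigma_1(4M^2-|\xi|^2)+\sigma_2(M^2-|y|^2)+\sigma_3(1-u^2),$$
where the $\sigma_i$ are sums of squares and each term has degree at most $2k$. By Putinar's theorem [23], every polynomial that is positive on $\mathcal X$ lies in some $\mathcal M_k$.

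A compact set of such polynomials of bounded degree lies in a single $\mathcal M_k$. To see this, enclose each of them in the interior of a simplex whose vertices are positive on $\mathcal X$, and pass to a finite subcover.

LEMMA 4.3. *Let $\mathcal R\subset C^2(\mathcal X)\times\mathcal X$ be a compact set of $\alpha$-pairs.*

(1) *There is $\delta>0$ with the following property. If $(R,Y)\in C^2(\mathcal X)\times\mathcal X$ lies within distance $\delta$ of $\mathcal R$, $R(Y)=0$, and $\nabla R(Y)\cdot(X-Y)\ge0$ on $\mathcal X$, then $(R,Y)$ is an $\frac\alpha2$-pair.*

(2) *If the functions in $\mathcal R$ are polynomials of bounded degree, then they all lie in one $\mathcal M_k$.*

*Proof.* (1) Otherwise there are such pairs $(R_l,Y_l)\to(R,Y)\in\mathcal R$ and points $X_l=Y_l+t_lW_l\in\mathcal X$, with $t_l>0$ and $|W_l|=1$, such that $R_l(X_l)<\frac\alpha2t_l^2$. The growth of $R$ forces $t_l\to0$, and we may assume that $W_l\to W$. Taylor's formula gives
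$$t_l^{-1}\nabla R_l(Y_l)\cdot W_l+\tfrac12R''(Y)W^2\le\tfrac\alpha2+o(1).$$
The first term is nonnegative. Hence $\nabla R(Y)\cdot W=0$ and $R''(Y)W^2\le\alpha$, contrary to (3.10).

(2) Write $P\succeq P'$ if $P-P'\in\mathcal M_k$ for some $k$ that depends only on $\mathcal R$. Let $l_0\ge3$ bound the degrees. For $(R,Y)\in\mathcal R$ put $W=X-Y$ and $\tau=|W|^2$, and let $v$ be the last component of $W$. By (3.10) and compactness, there is $K_1$ such that
$$\tfrac12R''(Y)W^2+K_1|R_u(Y)|v^2-\tfrac\alpha2\tau$$
is a positive semidefinite form in $W$, hence a sum of squares, for all pairs in $\mathcal R$.

If $R_u(Y)\ne0$, then the $u$-component of $Y$ is $\mp1$, and $R_u(Y)v=|R_u(Y)|\,t$ with $t=1\pm u$ and $t^2=v^2$. Now $t=\frac12t^2+\frac12(1-u^2)\succeq0$. Multiplying by $(1-K_1t/2)^2$ gives $t\succeq K_1t^2-K_1^2t^3/4$.

It follows that $R\succeq\frac\alpha2\tau+P$, where $P$ is a combination, with bounded coefficients, of monomials in $W$ of degrees between $3$ and $l_0$. Write such a monomial as $W_i\pi$ with $\deg\pi\ge2$. For any $\delta>0$,
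$$\pm2W_i\pi\succeq-\delta W_i^2-\delta^{-1}\pi^2\succeq-\delta\tau-\delta^{-1}\tau^{\deg\pi}.$$
Choosing $\delta$ small, we arrive at
$$R\succeq\tau\,\phi(\tau),\qquad \phi(\tau)=\tfrac\alpha4-C(\tau+\dots+\tau^{l_0-2}).$$

Let $L=(\operatorname{diam}\mathcal X)^2$ and $\theta(\tau)=(1-\tau/L)^{2l}$. The polynomial $\theta_1(\tau)=(1-\theta(\tau))/\tau$ is nonnegative on $[0,L]$. Fix $l$ so large that $\theta\phi+\alpha(1-\theta)\ge\alpha/8$ on $[0,L]$. Since $\theta$ is a square,
$$R=\theta R+\tau\theta_1R\succeq\tau\,(\theta\phi+\theta_1R).$$
On $\mathcal X$ we have $\theta\phi+\theta_1R\ge\theta\phi+\alpha(1-\theta)\ge\alpha/8$. These polynomials form a compact set as $(R,Y)$ ranges over $\mathcal R$, so they lie in one $\mathcal M_k$. Since $\tau$ is a sum of squares, $R\succeq0$. □

From now on we fix an admissible pair $(\varepsilon,n)$ with $\varepsilon\le\varepsilon_0$. We define $\Xi_h$, $q_h$, $\mathcal H_h$, and discrete multipliers as in section 3, with $S_h,f^h,g_j^h,e^h,V_h$ in place of $S,f,g_j,e,C(\bar\Omega)$. The value of $\mathcal H_h$ on $\Omega_i$ is written $\mathcal H_{h,i}(X,p)$. For small $h$,
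$$q_h\ge0\quad\text{and}\quad\|\Xi_h\|\le2. \tag{4.3}$$
The identities (3.3), (3.7), and (3.8) remain valid, since they do not use orthonormality.

THEOREM 4.4. *Assume (A1)–(A3), and let $\bar u$ be a regular extremal satisfying (S1)–(S3). For small $h$, the pair $(\bar y_h,\bar u_h)$ is the only global solution of $(\mathrm P_h)$. Moreover, there are discrete polynomial multipliers $p_h$, of degree independent of $h$, such that*
$$\mathcal H_{h,i}(X,p_h(\xi))\ge\min(\mathrm P_h)+\tfrac\alpha2|X-\bar X_{h,i}|^2\qquad\forall X\in\mathcal X,\ 1\le i\le N_h, \tag{4.4}$$
*where $\bar X_{h,i}=(\bar\xi_h,\bar y_{h,i},\bar u_{h,i})$, $\bar\xi_h=\Xi_h\bar y_h$, and $\alpha$ is as in (3.11).*

*Proof.* Let $p$ be given by Theorem 3.5, and expand it as $p(\xi)=\bar p+\sum_{\iota\ne0}p_\iota(\xi-\bar\xi)^\iota$. Let $\bar p_h$ be the discrete analogue of $\bar p$, built from Lemma 4.2. Then $\bar p_h\to\bar p$ uniformly. We set
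$$p_h(\xi)=\bar p_h+\sum_{\iota\ne0}(\Pi_hp_\iota)(\xi-\bar\xi_h)^\iota,$$
where $\Pi_h$ acts on the components that are functions. We make one exception: for $j>m_e$ with $\bar\lambda_j>0$, we take
$$\lambda_{j,h}(\xi)=(\bar\lambda_{j,h}/\bar\lambda_j)\,\lambda_j(\xi-\bar\xi_h+\bar\xi).$$
Then $p_h(\bar\xi_h)=\bar p_h$, and all $\lambda_{j,h}$ with $j>m_e$ are sums of squares.

Put $\bar J_h=J_h(\bar y_h,\bar u_h)$ and $R_{h,i}(X)=\mathcal H_{h,i}(X,p_h(\xi))-\bar J_h$. With $R$ as in the proof of Theorem 3.5,
$$\max_i\Big(\|R_{h,i}-R(x_i,\cdot)\|_{C^2(\mathcal X)}+|\bar X_{h,i}-\bar X(x_i)|\Big)\to0. \tag{4.5}$$
In the discrete form of (3.7), all terms except $\Delta$ and $\rho$ vanish to second order at $\bar X_{h,i}$. So at this point $R_{h,i}=0$ and $\partial_yR_{h,i}=0$, and $\partial_uR_{h,i}$ satisfies the sign condition in (2.2). By (3.8), the vectors $\pi_i=\partial_\xi R_{h,i}(\bar X_{h,i})$ satisfy
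$$\sum_i|\Omega_i|\,\pi_i=\sum_jG_{j,h}(\bar y_h,\bar u_h)\,\nabla\lambda_{j,h}(\bar\xi_h)=0 .$$
Indeed, for small $h$ the constraints with $j\in I_+$ are active, while $\nabla\lambda_{j,h}(\bar\xi_h)=\nabla\lambda_j(\bar\xi)=0$ for $j\notin I_+$.

We may therefore add $\pi_i\cdot(\xi-\bar\xi_h)$ to the component $c$ of $p_h$ on each cell $\Omega_i$. This makes $\partial_\xi R_{h,i}(\bar X_{h,i})$ vanish. It preserves (4.5), because $\partial_\xi R(x,\bar X(x))=0$ implies $\max_i|\pi_i|\to0$.

The pairs $(R(x,\cdot),\bar X(x))$, $x\in\bar\Omega$, form a compact set of $\alpha$-pairs. Lemma 4.3(1) now gives (4.4) with $\bar J_h$ in place of $\min(\mathrm P_h)$. By (3.3) and (4.3), every feasible point of $(\mathrm P_h)$ satisfies
$$J_h(y,u)\ge\bar J_h+\tfrac\alpha2\big(\|y-\bar y_h\|^2+\|u-\bar u_h\|^2\big).$$
This proves both assertions. □

We say that the data are *polynomial* if $f,g_0,\dots,g_m$ are polynomials in $(y,u)$ with coefficients in $C(\bar\Omega)$. For such data we consider two convex relaxations.

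*Lasserre's relaxation of order $k$* maximizes $\gamma$ subject to a polynomial identity in all the unknowns $(y_i,u_i)_{i\le N_h}$:
$$J_h-\gamma=\sigma_0+\sum_l\sigma_lP_l+\sum_l\pi_lQ_l. \tag{4.6}$$
Here $P_l\ge0$ and $Q_l=0$ are the constraints of $(\mathrm P_h)$, the $\sigma_l$ are sums of squares, the $\pi_l$ are polynomials, and each term has degree at most $2k$. We call the relaxation *exact* if (4.6) can be satisfied with $\gamma=\min(\mathrm P_h)$.

The second relaxation is much smaller:
$$(\mathrm D_{h,k})\qquad\text{maximize }\gamma\quad\text{subject to}\quad\mathcal H_{h,i}(X,p(\xi))-\gamma\in\mathcal M_k,\quad1\le i\le N_h .$$
The unknown $p$ is a discrete polynomial multiplier of degree at most $k$ in the coordinates (3.2). This problem is formed without knowledge of the solution. Whenever (4.3) holds, its value is at most $\min(\mathrm P_h)$, by (3.3).

Under (4.3), $(\mathrm D_{h,k})$ is a semidefinite program. Its only term that is not affine in $p$ is $-q_h(w(\xi))$. Since $q_h\ge0$, we can write
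$$q_h(w(\xi))=\sum_{l=1}^{N_h}\big(\mathbf b_l^\top\mathbf m(\xi)\big)^2,$$
where $\mathbf m(\xi)$ lists the monomials of degree at most $k$ and each $\mathbf b_l$ is linear in the coefficients of $w$. We replace $\mathbf b_l\mathbf b_l^\top$ by a matrix $Z_l$ such that
$$\begin{pmatrix}1&\mathbf b_l^\top\\ \mathbf b_l&Z_l\end{pmatrix}\ \text{ is positive semidefinite.}$$
This does not change the feasible pairs $(p,\gamma)$, because $\mathbf m^\top(Z_l-\mathbf b_l\mathbf b_l^\top)\mathbf m\in\mathcal M_k$. The resulting program has at most $5N_h+m$ semidefinite blocks, each of size at most $1+\binom{n+s+1+k}{k}$. For fixed $n$ and $k$ it has $O(N_h)$ scalar unknowns and linear equations, although the equations need not be sparse.

THEOREM 4.5. *Assume (A1)–(A3) with polynomial data, and let $\bar u$ be a regular extremal satisfying (S1)–(S3). There are $h_0>0$ and integers $k,k'$ such that for every $h\le h_0$:*

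(1) *the program $(\mathrm D_{h,k})$ attains its maximum, and this maximum equals $\min(\mathrm P_h)$;*

(2) *Lasserre's relaxation of order $k'$ of $(\mathrm P_h)$ is exact.*

*Proof.* (1) The functions $R_{h,i}$ of the preceding proof are polynomials of bounded degree in the $n+s+1$ variables $X$. Consider all $\frac\alpha2$-pairs with this degree bound that lie within a fixed small distance of $\{(R(x,\cdot),\bar X(x)):x\in\bar\Omega\}$. They form a compact set, which by (4.5) contains every $(R_{h,i},\bar X_{h,i})$ with $h$ small. By Lemma 4.3(2), there is $k$ with $R_{h,i}\in\mathcal M_k$ for all such $h$ and all $i$. We increase $k$ so that it also bounds the degrees of the $p_h$. Then $(p_h,\min(\mathrm P_h))$ is feasible for $(\mathrm D_{h,k})$, and hence optimal.

(2) Regard $(y,u)\in V_h^s\times V_h$ as indeterminates, and substitute $\xi=\Xi_hy$. Without imposing the state equation, the computation that led to (3.3) gives the polynomial identity
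$$\begin{aligned}J_h-\min(\mathrm P_h)={}&\sum_i|\Omega_i|\,R_{h,i}(\xi,y_i,u_i)-\sum_j\lambda_{j,h}(\xi)\,G_{j,h}\\&+q_h\big(f^h-w_h(\xi)\big)+\langle\pi,\ y-S_hf^h\rangle,\end{aligned}$$
where the entries of $\pi$ are polynomials of degree bounded independently of $h$.

The last three terms have the form required in (4.6), since $q_h\ge0$ and the $\lambda_{j,h}$, $j>m_e$, are sums of squares. The first term has this form too, because $R_{h,i}\in\mathcal M_k$ and
$$4M^2-|\Xi_hy|^2=4\sum_i|\Omega_i|\,(M^2-|y_i|^2)+\big(4\|y\|^2-|\Xi_hy|^2\big),$$
where the last bracket is a sum of squares by (4.3). All the degrees are bounded independently of $h$. □

*Remark 4.6.* The program $(\mathrm D_{h,k})$ determines the solution as well as the value. Any $p$ in the relative interior of its optimal set is a convex combination of $p_h$, with positive weight, and another optimal multiplier. By concavity and (4.4), the polynomial $\mathcal H_{h,i}(X,p(\xi))-\min(\mathrm P_h)$ is positive on $\mathcal X\setminus\{\bar X_{h,i}\}$. By (3.3), it vanishes at $\bar X_{h,i}$. So the optimal state and control are recovered cell by cell.

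## 5. Two counterexamples

In both examples, $\bar u$ is the only solution of (RP). It also satisfies the regularity condition [6, (3.1)], Pontryagin's principle, and the second order conditions [6, (4.11)]. We take $s=1$, $a_0=1$, $f=u$, and $S_h=\Pi_hS\Pi_h$. Then $S_h$ is self-adjoint, preserves positivity, and satisfies $S_h1=1$. Also $M>1$.

EXAMPLE 5.1. *Two minimizers of the Hamiltonian on a null set force the order to grow.* Let $N\ge2$, $\Omega=(-\frac12,\frac12)^N$, and $a_{ij}=\delta_{ij}$. We impose the single constraint $\int y=0$ and take
$$g_0=(t^2-1)^2+x_1(3t-t^3),\qquad t=2u,$$
where $x_1$ is the first coordinate of $x$. For $x_1>0$,
$$g_0-g_0|_{t=-1}=(t+1)^2\big[(t-1)^2+x_1(2-t)\big],$$
and the case $x_1<0$ is symmetric. So $\bar u=-\frac12\operatorname{sign}x_1$ is the only pointwise minimizer of $g_0$ where $x_1\ne0$. It is feasible, because $\int y_u=\int u$. The multipliers are $\bar\lambda=0$ and $\bar\varphi=0$, and we have $\bar H_{uu}\ge32$ and $\mathcal L''v^2\ge32\|v\|^2$ for all $v$. Condition (S2) fails because of the two minimizers on $\{x_1=0\}$.

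Use $l^N$ equal cubes, with $l\ge3$ odd, and evaluate the data at their centers. The middle layer consists of an odd number $r=l^{N-1}$ of cells. Let $\gamma_0$ be the value obtained by minimizing $g_0^h$ on each cell separately. Attaining it requires $t_i=\pm1$ on the middle layer, whereas the constraint requires these $r$ numbers to sum to zero. Hence $\min(\mathrm P_h)>\gamma_0$.

We use a theorem of Grigoriev [11] and Laurent [18], in the form given in [16, section 1.1]. There is a linear functional $\tilde{\mathsf E}$ on the polynomials of degree at most $r-1$ in $t_1,\dots,t_r$ that is nonnegative on squares, vanishes on the multiples of each $t_i^2-1$, and satisfies $\tilde{\mathsf E}1=1$ and $\tilde{\mathsf E}(\sum t_i)^2=0$.

Suppose that (4.6) holds with $4k\le r-1$. Substitute $u_i=t_i/2$ on the middle layer, $u=\bar u$ elsewhere, and $y=S_hu$, and apply $\tilde{\mathsf E}$. The terms containing the state equation vanish identically. The term containing the integral constraint is a multiple of $\sum t_i$, and $\tilde{\mathsf E}$ annihilates it by the Cauchy–Schwarz inequality.

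Modulo the polynomials $t_i^2-1$, we have $J_h=\gamma_0$ and $1-u_i^2=\frac34$. Each $y_i$ is a convex combination $\sum_j\theta_ju_j$, so modulo the same polynomials
$$M^2-y_i^2=\big(M^2-\tfrac14\big)+\sum_j\theta_j(u_j-y_i)^2 .$$
We conclude that $\gamma\le\gamma_0$. Exactness therefore requires $k>(l^{N-1}-1)/4$, which is of order $h^{1-N}$.

EXAMPLE 5.2. *Positivity on the critical cone alone gives exactness at no order.* Let $\Omega=(0,1)$, $Ay=-\pi^{-2}y''+y$, and $g_0=u^2-2y^2$. Let $\hat y_l$ be the coefficients of $y$ in the basis formed by $1$ and $\sqrt2\cos(l\pi x)$, $l\ge1$. We impose the two integral constraints $\pm\hat y_0-\hat y_1\le0$. For every $u\in L^2(\Omega)$ that satisfies them,
$$J(u)=\sum_{l\ge0}\big((1+l^2)^2-2\big)\hat y_l^2\ge\tfrac15\|u\|^2 .$$
So $\bar u=0$ is a regular extremal with zero multipliers. It satisfies (S1) and (S2), and $\mathcal L''$ is coercive on the critical cone. But $E_0=L^2(\Omega)$ and $J(1)=-1$, so (S3) fails.

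Eliminate $y=S_hu$ from $(\mathrm P_h)$. The quadratic form $J_h$ and the two linear constraints converge in norm to their continuous counterparts. Hence, for small $h$, $\min(\mathrm P_h)=0$ and the two constraints are linearly independent.

Suppose that (4.6) holds with $\gamma=0$. Evaluating at $u=0$ shows that $\sigma_0$ and the multipliers of the pointwise bounds vanish there. Being sums of squares, they vanish to second order. Comparing first order terms then shows that the multipliers of the two integral constraints also vanish at $u=0$, so their contribution is of third order. It follows that the quadratic form $J_h$ is positive semidefinite. This is false, since $J_h=-1$ at $u=1$.
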